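# LARGE DEVIATIONS FOR THE APPROXIMATION ERROR OF RANDOM NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the probability $\delta_N$ that $N$ randomly initialized neurons cannot approximate a given function to a given accuracy, whatever linear readout is chosen. We first identify the exponential rate of $\delta_N$ in separable Banach spaces. We then treat the sigmoid, tanh, and softplus activations, in $L^p$- and Sobolev norms on a bounded domain of $\mathbb R^m$ containing the origin. For a fixed non-constant continuous target and a small fixed tolerance, we prove upper and lower bounds showing that $\ln(1/\delta_N)$ is of order $N^{1+1/m}$ for uniform initialization, of order $N^{1+1/(2m)}$ up to logarithms for Gaussian initialization, and asymptotic to $\frac{\nu}{2m-1}N\ln N$ for independent Student's $t$ weights and biases with $\nu$ degrees of freedom. Hence, failure probability $\delta$ costs only $o(\ln(1/\delta))$ neurons. For Student's $t$ initialization, we also find the exact leading constant on Sobolev balls when the tolerance decays at any power rate slower than the optimal one. This constant has a phase transition.

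*Key words and phrases.* Random Neural Networks, Universal Approximation, Lower Bounds, Large Deviations.

## 1. INTRODUCTION

In a random neural network, the hidden weights and biases are sampled once, and training is confined to the linear readout (see [Huang et al., 2006] and [Rahimi and Recht, 2008]). Training is then a convex problem, but an unlucky sample can put the target out of reach of every readout. Approximation results for such networks therefore involve a tolerance $\varepsilon$ and a failure probability $\delta$.

In [Neufeld and Schmocker, 2023, Theorem 3.5], it is shown that every pair $(\varepsilon,\delta)$ can be achieved, for non-polynomial activations and a large class of function spaces. Their Theorem 4.4 (iii) gives a sufficient number of neurons for regular targets and Student's $t$ biases. This number grows like a power of $1/\delta$. Concentration inequalities reduce the dependence to $\ln(1/\delta)$ in many settings (see [Rahimi and Recht, 2008], [Bach, 2017], [Fu and Wang, 2026], and [Ming and Yu, 2026]). We ask how far the dependence on $\delta$ can be improved.

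Our first result is a formula for the exponential rate of the smallest failure probability attainable with $N$ neurons. It shows that $\mathcal O(\ln(1/\delta))$ neurons suffice for every fixed target and tolerance under the hypotheses of [Neufeld and Schmocker, 2023, Theorem 3.5]. For the ReLU function on a bounded domain, this order is optimal.

Our main result concerns the other three activations of that paper: sigmoid, tanh, and softplus. Here $\ln(1/\delta)$ is not the right order. Consider a bounded domain in $\mathbb R^m$ containing the origin, a fixed non-constant continuous target, and a small fixed $\varepsilon$. As $\delta\to0$, the following number of neurons is necessary and sufficient.

| Initialization | Number of neurons |
|---|---|
| Uniform on a box | of order $\ln(1/\delta)^{\frac{m}{m+1}}$ |
| Non-degenerate Gaussian | $\ln(1/\delta)^{\frac{2m}{2m+1}+o(1)}$ |
| Student's $t_m(\nu)\otimes t_1(\nu)$ | $\left(\frac{2m-1}{\nu}+o(1)\right)\frac{\ln(1/\delta)}{\ln\ln(1/\delta)}$ |

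The last initialization is the one used in the examples of [Neufeld and Schmocker, 2023]. For it, our third result determines the trade-off between accuracy and confidence on Sobolev balls. Up to an explicit threshold, the tolerance can decay polynomially in $N$ without changing the leading term of $\ln(1/\delta)$.

By duality, the network fails exactly when all sampled parameters are zeros of $(a,b)\mapsto\mu(\rho(a^\top\cdot-b))$ for some functional $\mu$ that detects the target. For the upper bounds, we estimate the sublevel sets of these analytic functions, also far from the origin. For the lower bounds, we construct regions on which one of them is extremely small, while the neurons remain quantitatively independent.

**1.1. Outline.** Section 2 introduces the failure probability and gives its exponential rate. Section 3 states the super-exponential rates. The proofs are collected in Sections 4–6.

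**1.2. Notation.** We write $\|\cdot\|$ for Euclidean norms, $\mathrm i$ for the imaginary unit, and $\operatorname{Leb}$ for the Lebesgue measure. For a real Banach space $X$ with dual $X^*$, distances to subspaces are taken in $\|\cdot\|_X$. Functionals are extended complex-linearly when needed. For $\alpha\in\mathbb N_0^m$, the symbol $u^\alpha$ also denotes the corresponding monomial function. The constants $c,C>0$ may change from line to line. They depend only on the fixed data of the statement in question, and never on $N$.

## 2. FAILURE PROBABILITY

Let $X$ be a separable Banach space of real-valued functions on $U\subseteq\mathbb R^m$, and let $\rho$ be an activation function. For $\theta=(a,b)\in\mathbb R^m\times\mathbb R$, we set $g_\theta:=\rho(a^\top\cdot-b)$, and we assume that $\theta\mapsto g_\theta\in X$ is continuous. This covers the approximable function spaces of [Neufeld and Schmocker, 2023] by their Lemmas 2.5 and 8.2. Let $\Theta_n=(A_n,B_n)$, $n\in\mathbb N$, be i.i.d., and put $V_N:=\operatorname{span}\{g_{\Theta_1},\dots,g_{\Theta_N}\}$.

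**Definition 2.1.** For $f\in X$, $\mathcal K\subseteq X$, and $\varepsilon>0$, the *failure probabilities* are
$$\delta_N(f,\varepsilon):=\mathbb P[\operatorname{dist}(f,V_N)\ge\varepsilon],\qquad \delta_N(\mathcal K,\varepsilon):=\mathbb P\Big[\sup_{f\in\mathcal K}\operatorname{dist}(f,V_N)\ge\varepsilon\Big].$$

**Remark 2.2.** Every random neural network $\Phi=\sum_{n=1}^NW_ng_{\Theta_n}$ satisfies $\mathbb P[\|f-\Phi\|_X\ge\varepsilon]\ge\delta_N(f,\varepsilon)$. Equality is attained by a measurable readout: enumerate $\mathbb Q^N$ and take the first vector with error below $\varepsilon$, or zero if there is none. Thus $\delta_N(f,\varepsilon)$ is the smallest $\delta$ for which [Neufeld and Schmocker, 2023, Theorem 3.5 (ii)] holds for $f$ with $N$ neurons.

For $\mu\in X^*$, we define
$$G_\mu(\theta):=\mu(g_\theta),\qquad \mathcal M(f,\varepsilon):=\{\mu\in X^*:\|\mu\|_{X^*}\le1,\ \mu(f)\ge\varepsilon\}.$$

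**Theorem 2.3** (Exponential Rate). *For every $f\in X$ and $0<\varepsilon\le\|f\|_X$,*
$$\lim_{N\to\infty}\delta_N(f,\varepsilon)^{1/N}=q(f,\varepsilon):=\max_{\mu\in\mathcal M(f,\varepsilon)}\mathbb P[G_\mu(\Theta_1)=0].$$

**Example 2.4.** Suppose that the neurons span a dense subspace of $X$ and that $\Theta_1$ has full support, as in [Neufeld and Schmocker, 2023, Theorem 3.5]. Each $G_\mu$ above is then continuous and not identically zero, so $q(f,\varepsilon)<1$. If $\rho$ is the ReLU function and $U$ is bounded, then also $q(f,\varepsilon)\ge\mathbb P[g_{\Theta_1}=0]>0$.

## 3. SUPER-EXPONENTIAL RATES

We now turn to a situation in which $q(f,\varepsilon)=0$.

**Assumption 3.1.** The activation $\rho$ is the sigmoid function $\sigma(t):=1/(1+e^{-t})$, the function $\tanh$, or the softplus function $\ln(1+e^t)$. The set $U$ is open and bounded, with $0\in U$. The space $X$ embeds continuously into $L^1_{loc}(U)$. For some $k\in\mathbb N_0$ and some closed ball $K\supseteq U$ of radius $r_K\ge1$ around $0$, the restriction map $C^k(K)\to X$ is continuous and has dense range.

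Examples are $X=L^p(U)$ and, for Lipschitz domains, $X=W^{k,p}(U)$, where $p\in[1,\infty)$.

**3.1. Fixed Accuracy.** We call $f\in X$ *non-degenerate* if there is a closed ball in $U\setminus\{0\}$ on which $f$ is not a.e. constant. If $U$ is connected, this includes every non-constant continuous $f$. We denote the density of $\Theta_1$ by $\mathfrak p$.

**Theorem 3.2** (Failure Rates). *Let Assumption 3.1 hold and let $f\in X$ be non-degenerate. In each case below, the stated estimate holds for every sufficiently small fixed $\varepsilon>0$ and all sufficiently large $N$.*

(i) *If $\mathfrak p$ is bounded, has bounded support, and is bounded away from zero on some non-empty open set, then*
$$cN^{1+\frac1m}\le-\ln\delta_N(f,\varepsilon)\le CN^{1+\frac1m}.$$

(ii) *If $ce^{-C\|\theta\|^\kappa}\le\mathfrak p(\theta)\le Ce^{-c\|\theta\|^\kappa}$ for some $\kappa>0$ and all $\theta$, then*
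$$(\ln N)^{-C}N^{1+\frac{\kappa}{(\kappa+2)m}}\le-\ln\delta_N(f,\varepsilon)\le(\ln N)^{C}N^{1+\frac{\kappa}{(\kappa+2)m}}.$$

(iii) *If $A_1\sim t_m(\nu)$ and $B_1\sim t_1(\nu)$ are independent, where $\nu>0$, then*
$$-\ln\delta_N(f,\varepsilon)=\frac{\nu}{2m-1}N\ln N+\mathcal O(N\ln\ln N).$$

Since $\delta_N(f,\varepsilon)$ is non-increasing in $N$, inverting these estimates gives the table in the introduction, with $\kappa=2$ in the Gaussian case. Moreover, $\delta_N(f,\varepsilon)>0$ for all $N$. Hence, the Bochner space approximation in [Neufeld and Schmocker, 2023, Theorem 3.5 (i)] does not extend to the exponent $r=\infty$.

**3.2. Accuracy versus Confidence.** For $\vartheta\in[0,1/m)$, we define
$$I(\vartheta):=\min\Big(\frac1{2m-1},\ \frac{1-m\vartheta}{m_*}\Big),\qquad m_*:=\max\Big(m-1,\frac12\Big).$$

**Theorem 3.3** (Trade-off). *Let $\rho$ be as in Assumption 3.1, let $U\ni0$ be a bounded Lipschitz domain, and let $X=W^{k,p}(U)$ with $p\in[1,\infty)$. Let $\mathcal K$ be the unit ball of $W^{s,p}(U)$ for an integer $s>k$, and let $(A_1,B_1)\sim t_m(\nu)\otimes t_1(\nu)$. Then there exists $f_*\in\mathcal K$ with the following property. For every $\vartheta\in(0,1/m)$ and $\varepsilon_N:=N^{-\vartheta(s-k)}$, both $-\ln\delta_N(\mathcal K,\varepsilon_N)$ and $-\ln\delta_N(f_*,\varepsilon_N)$ are equal to*
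$$\nu I(\vartheta)\,N\ln N+\mathcal O(N\ln\ln N).$$

The range of $\vartheta$ is natural, because the Kolmogorov $N$-width of $\mathcal K$ has order $N^{-(s-k)/m}$. The function $I$ is constant up to $\vartheta=1/(2m-1)$ if $m\ge2$, and up to $\vartheta=1/2$ if $m=1$. It then decreases linearly to zero.

**Remark 3.4.** These results compare with earlier work as follows.

(i) For $p=r=2$, [Neufeld and Schmocker, 2023, Theorem 4.4 (iii)] gives $\delta_N(f,\varepsilon)\le C/(N\varepsilon^2)$ for sufficiently regular $f$. The bounds in [Rahimi and Recht, 2008], [Bach, 2017], and [Ming and Yu, 2026] decay exponentially in $N$ at fixed accuracy. See also [Darges, 2026] for universality with high probability.

(ii) The closest result to Theorem 3.3 is [Fu and Wang, 2026, Theorem 3]. For $p=2$, $m\ge2$, and accuracy of order $\varepsilon_N$, it bounds the failure probability of sigmoidal networks by $\exp(-cN^{1-m\vartheta})$. Their initialization is rescaled with the accuracy. They also control the size of the readout, which we do not.

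(iii) We are not aware of earlier two-sided estimates of $\delta_N$ on a super-exponential scale.

**3.3. Conclusion.** For the three smooth activations, the cost of confidence is sublogarithmic, and its order is determined by the input dimension and the tails of the initialization. The lower bounds on $\delta_N$ apply to every method of training the readout. The upper bounds concern best approximation with unrestricted readouts. They make no claim about finite data or numerical stability, and their constants depend on $m$.

## 4. PROOFS OF RESULTS IN SECTION 2

By the Hahn–Banach theorem,
$$\operatorname{dist}(f,V_N)\ge\varepsilon\iff\exists\mu\in\mathcal M(f,\varepsilon):\ G_\mu(\Theta_1)=\dots=G_\mu(\Theta_N)=0.\tag{1}$$
The next lemma adapts the compression argument of [Floyd and Warmuth, 1995] and [Calafiore and Campi, 2006].

**Lemma 4.1.** *Let $0<\varepsilon\le\|f\|_X$, let $S\subseteq\mathbb R^{m+1}$ be Borel, and let $\eta:S\to(0,\infty)$ be Borel with finitely many values. Suppose that a subspace $E\subseteq X$ with $\dim E\le D\le N$, $D\in\mathbb N_0$, satisfies $\operatorname{dist}(g_\theta,E)<\eta(\theta)$ on $S$. Then $\delta_N(f,\varepsilon)\le2^N\tau^{N-D}$, where*
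$$\tau:=\mathbb P[\Theta_1\notin S]+\sup_{\mu\in\mathcal M(f,\varepsilon)}\mathbb P\big[\Theta_1\in S,\ |G_\mu(\Theta_1)|\le2\eta(\Theta_1)\big].$$

*Proof.* Choose a Borel map $S\ni\theta\mapsto\tilde g_\theta\in E$ with countably many values and $\|g_\theta-\tilde g_\theta\|_X<\eta(\theta)$. The restrictions of the elements of $\mathcal M(f,\varepsilon)$ to $E$ form a compact convex set $\mathcal M_E\subset E^*$. Put
$$\mathcal C(\theta):=\{v\in\mathcal M_E:|v(\tilde g_\theta)|\le\eta(\theta)\}\quad\text{for }\theta\in S,$$
and $\mathcal C(\theta):=\mathcal M_E$ otherwise. There are only countably many such sets, so all events below are measurable.

Fix a Euclidean norm on $E^*$. For $\mathcal I\subseteq\{1,\dots,N\}$, let $v_{\mathcal I}$ be the unique point of least norm in $\mathcal M_E\cap\bigcap_{n\in\mathcal I}\mathcal C(\Theta_n)$, whenever this set is non-empty. On the event (1), the point $v:=v_{\{1,\dots,N\}}$ exists. Apply Helly's theorem to the sets $\mathcal C(\Theta_n)$ and the open ball of radius $\|v\|$ around $0$. It yields a set $\mathcal I$ with $|\mathcal I|=D$ and $v_{\mathcal I}=v$. In particular, $v_{\mathcal I}\in\mathcal C(\Theta_n)$ for all $n\notin\mathcal I$.

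For fixed $\mathcal I$, and conditionally on $(\Theta_n)_{n\in\mathcal I}$, these $N-D$ events are independent and have probability at most $\tau$ each. A union bound over $\mathcal I$ proves the claim. ∎

*Proof of Theorem 2.3.* Since $X$ is separable, $\mathcal M(f,\varepsilon)$ is weak-$*$ sequentially compact. If $\mu_j\to\mu$ weak-$*$ and $0\le\eta_j\to0$, then Fatou's lemma gives
$$\limsup_{j\to\infty}\mathbb P[|G_{\mu_j}(\Theta_1)|\le\eta_j]\le\mathbb P[G_\mu(\Theta_1)=0].$$
Hence the maximum $q:=q(f,\varepsilon)$ is attained, and $q_\eta:=\sup_\mu\mathbb P[|G_\mu(\Theta_1)|\le2\eta]$ tends to $q$ as $\eta\to0$.

By (1), we have $\delta_N(f,\varepsilon)\ge q^N$. Conversely, given $\eta>0$, separability provides a finite-dimensional $E$ such that $S:=\{\theta:\operatorname{dist}(g_\theta,E)<\eta\}$ has probability at least $1-\eta$. Lemma 4.1 gives $\limsup_N\delta_N(f,\varepsilon)^{1/N}\le\eta+q_\eta$. Now let $\eta\to0$. ∎

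## 5. PROOFS OF THE UPPER BOUNDS IN SECTION 3

**5.1. Preliminary Results: Analytic Functions.** For Student's $t$ initialization, we only use that $\mathfrak p(a,b)$ is comparable to $(1+\|a\|)^{-m-\nu}(1+|b|)^{-1-\nu}$. This property and the other hypotheses on $\mathfrak p$ are preserved under $\theta\mapsto2\theta$. Since $\tanh(t)=2\sigma(2t)-1$, we may therefore replace $\tanh$ by $\sigma-\frac12$.

Set $\iota:=1$ for the softplus function and $\iota:=0$ otherwise, so that $\rho^{(n+\iota)}=\sigma^{(n)}$ for $n\ge1$. The function $\sigma$ has simple poles of residue one at $\mathrm i\pi j$, $j$ odd. It is bounded at any fixed distance from these poles, and
$$\sigma^{(n)}(z)=(-1)^nn!\sum_{j\text{ odd}}(z-\mathrm i\pi j)^{-n-1},\qquad n\ge1.\tag{2}$$
The function $\rho$ is holomorphic off $\Sigma:=\{\mathrm iy:y\in\mathbb R,\ |y|\ge\pi\}$, with $|\rho(z)|\le C(1+|z|+\operatorname{dist}(z,\Sigma)^{-1})$. In particular, for $t\in\mathbb R$,
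$$\rho\text{ is holomorphic and bounded by }C(1+|t|)\text{ on }\{z:|z-t|\le(2+|t|)/4\}.\tag{3}$$
Moreover,
$$\rho(t)=\sum_{j\ge0}\rho_je^{jt}\quad\text{for }t<0,\qquad\text{with }|\rho_j|\le1.\tag{4}$$

Each $G_\mu$ is holomorphic at all complex $\theta$ for which $a^\top u-b\notin\Sigma$ for every $u\in K$. Hence there is $r_*>0$ such that, for $\|\mu\|_{X^*}\le1$ and real $\theta_0$, the function $G_\mu$ is holomorphic and bounded by $C(1+\|\theta_0\|)^{k+1}$ on the complex ball of radius $20r_*$ around $\theta_0$.

We need the following standard sublevel set estimate (cf. [Nazarov et al., 2003]).

**Lemma 5.1.** *Let $H,t\ge1$, and let $G$ be holomorphic with $|G|\le1$ on $\{z\in\mathbb C^d:\|z\|<20\}$. If $|G(z_0)|\ge e^{-H}$ for some $\|z_0\|\le1$, then*
$$\operatorname{Leb}\{x\in\mathbb R^d:\|x\|\le1,\ |G(x)|\le e^{-CHt}\}\le Ce^{-t},$$
*where $C$ depends only on $d$.*

*Proof.* We use Cartan's minimum modulus theorem (see [Levin, 1996, Lecture 11]) in the following form. If $F$ is holomorphic and $|F|\le1$ on $\{|\zeta|\le6e\}$, and $|F(0)|\ge e^{-H}$, then $|F|>e^{-CHt}$ on $\{|\zeta|\le3\}$ outside discs whose radii sum to at most $e^{-t}$.

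Apply this with $t=2$ to $\zeta\mapsto G(z_0+\zeta v)$, where $v$ is a real unit vector parallel to $\operatorname{Im}z_0$. This gives a real point $x_1$ with $\|x_1\|\le2$ and $|G(x_1)|\ge e^{-CH}$. Now apply the theorem on every real line through $x_1$, and integrate in polar coordinates around $x_1$. ∎

**5.2. Preliminary Results: Sublevel Sets and Effective Dimension.** Monomials are classically recovered by differentiating a neuron in its weights at $a=0$ (see [Leshno et al., 1993]). The next proof recovers them from the derivatives at an arbitrary parameter, at a controlled cost.

**Proposition 5.2.** *Let $n\in\mathbb N$ and $\|\mu\|_{X^*}\le1$, and suppose that $|\mu(u^\alpha)|\ge e^{-n}$ for some $|\alpha|\le n$. Then, for all $R\ge2$ and $t\ge1$,*
$$\operatorname{Leb}\big\{\theta:\|\theta\|\le R,\ |G_\mu(\theta)|\le e^{-Ct(n+R)\ln R}\big\}\le CR^{m+1}e^{-t},$$
*with $C$ independent of $n,\mu,R,t$.*

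*Proof.* Fix a real $\theta_0=(a_0,b_0)$ with $\|\theta_0\|\le R$, and write $z(u):=a_0^\top u-b_0$. Let $J$ be the smallest odd integer with $J\ge1000r_KR$, and put $z_1:=\mathrm i\pi J$. Then $|z(u)|\le|z_1|/1000$ for all complex $u$ with $\|u\|\le2r_K$. Let $Q:=\lceil C_0(n+R)\rceil$, with a sufficiently large constant $C_0$.

We first cancel all nearby poles of $\sigma$ except $z_1$. Set
$$\Pi(z):=\prod_{j\text{ odd},\ |j|<10J,\ j\ne J}\Big(1-\frac z{\mathrm i\pi j}\Big),\qquad h:=-\frac{z_1^{Q+1}}{\Pi(z_1)\,Q!}\,(\Pi\sigma)^{(Q)}.$$
Stirling's formula gives $|\Pi(z_1)|\ge e^{-CJ}$, and $|\Pi\sigma|\le e^{CJ}$ on the circle $|z|=10\pi J$. The residue theorem on this circle yields
$$\big|h(z)-(1-z/z_1)^{-Q-1}\big|\le e^{CJ}9^{-Q}\qquad\text{for }|z|\le|z_1|/1000.$$
Let $T$ be the Taylor polynomial of $(1-z/z_1)^{Q+1}$ of degree $\lfloor Q/2\rfloor$ at $0$. On the same disc, $|T|\le1.001^{Q+1}$, and the Taylor remainder is at most $2^{Q+1}1000^{-Q/2}$. For large $C_0$, it follows that $|Th-1|\le8^{-Q}$ there. By Cauchy's estimates, the function $F(u):=u^\alpha T(z(u))h(z(u))$ thus satisfies
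$$|\mu(F)-\mu(u^\alpha)|\le C(2r_K)^n8^{-Q}\le\tfrac12e^{-n}.\tag{5}$$

On the other hand, the Leibniz rule gives
$$F(u)=\sum_{0\le j<10J}\sum_\beta c_{j,\beta}\,u^\beta\,\frac{\sigma^{(Q-j)}(z(u))}{(Q-j)!},$$
where $|\beta|\le n+Q/2+10J-j\le Q-j$. The $\ell^1$-norm of polynomial coefficients is submultiplicative, so $\sum_{j,\beta}|c_{j,\beta}|\le R^{CQ}$. Furthermore,
$$u^\beta\sigma^{(Q-j)}(z(u))=\pm\,\partial_a^\beta\partial_b^{\,Q-j+\iota-|\beta|}g_\theta(u)\big|_{\theta=\theta_0}.$$
Cauchy's estimates in $\theta$ therefore show that
$$|\mu(F)|\le R^{CQ}\sup\{|G_\mu(\theta)|:\theta\in\mathbb C^{m+1},\ \|\theta-\theta_0\|\le r_*\}.$$
By (5), the supremum is at least $e^{-C(n+R)\ln R}$. Now apply Lemma 5.1, rescaled to the ball of radius $r_*$ around $\theta_0$, and cover $\{\|\theta\|\le R\}$ by $CR^{m+1}$ such balls. ∎

**Lemma 5.3.** *For $R_1,R_2\ge2$ and $L\ge\ln(R_1R_2)$, there is a subspace $E\subseteq X$ with*
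$$\dim E\le CR_1^{m-1}\min(R_1,R_2\ln R_1)\,L^m$$
*such that $\operatorname{dist}(g_{(a,b)},E)<e^{-L}$ whenever $\|a\|\le R_1$ and $|b|\le R_2$.*

*Proof.* For $u_0\in K$, define the matrix
$$\Gamma:=\frac{I_m}{R_1}+\frac{u_0u_0^\top}{R_2\|u_0\|},$$
omitting the second term if $u_0=0$. With $t:=a^\top u_0-b$, we have $|a^\top\Gamma z|\le(2+|t|)\|z\|$. By (3), the function $z\mapsto g_{(a,b)}(u_0+\Gamma z)$ is holomorphic and bounded by $CR_1R_2$ for $\|z\|\le1/4$. Its Taylor polynomial of degree $d$ approximates it in $C^k(\{\|z\|\le1/16\})$ with error at most $CR_1R_22^{-d}$.

We cover $K$ by ellipsoids $u_0+\Gamma\{\|z\|\le1/32\}$. Since $\|\Gamma^{-1}\|\le R_1$ and $\|\Gamma^{-1}u_0\|\le R_2$, such an ellipsoid contains all points $(1+\zeta)u_0+v$ with $|\zeta|\le1/(64R_2)$ and $\|v\|\le1/(64R_1)$. Hence $CR_1^m$ ellipsoids suffice. Alternatively, take $u_0=0$ together with centers whose directions form a $c/R_1$-net of the sphere and whose lengths run from $c/R_1$ to $r_K$ in geometric progression with ratio $1+1/(64R_2)$. This requires at most $CR_1^{m-1}R_2\ln R_1$ ellipsoids.

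Use the smaller cover. Transport a fixed non-negative bump function, equal to one for $\|z\|\le1/32$ and supported in $\|z\|<1/16$, to each ellipsoid, and divide by the sum. This gives a partition of unity $(\chi_i)$ on $K$ whose $C^k$-norms are at most $(R_1R_2)^C$. Let $E$ consist of the functions $\sum_i\chi_iP_i$ with polynomials $P_i$ of degree at most $d$. Then $\operatorname{dist}(g_{(a,b)},E)\le(R_1R_2)^C2^{-d}$, and $d=\lceil CL\rceil$ suffices. ∎

**5.3. Proof of the Upper Bounds in Theorems 3.2 and 3.3.** We first reduce to monomials. Suppose that $\|f-\sum_{|\alpha|\le n}p_\alpha u^\alpha\|_X\le\varepsilon/3$ and $\sum_\alpha|p_\alpha|\le\varepsilon e^n/3$. Then $\operatorname{dist}(f,V_N)\le2\varepsilon/3$ outside an event that does not depend on $f$ and has probability at most
$$\sum_{|\alpha|\le n}\delta_N(u^\alpha,e^{-n}).\tag{6}$$

In Theorem 3.2, a fixed $n$ works, because polynomials are dense in $X$. In Theorem 3.3, the choice $n=\lceil CN^\vartheta\rceil$ works for all $f\in\mathcal K$. Indeed, Sobolev extension and Jackson's theorem give polynomials $P$ of degree $d$ with $\|f-P\|_X\le Cd^{k-s}$. A Legendre expansion on a cube in $U$ bounds the sum of their absolute coefficients by $e^{Cd}\|P\|_{L^1(U)}$.

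Terms of (6) with $\|u^\alpha\|_X<e^{-n}$ vanish. We bound the others by Lemma 4.1 with $\eta=e^{-L}$. The space $E$ comes from Lemma 5.3, and $\tau$ is estimated by Proposition 5.2.

*Case (i).* Let $S$ be a fixed ball containing the support of $\mathfrak p$. Take $t:=cN^{1/m}$ and $L:=Ct$. For small $c$, we get $D\le CL^m\le N/2$ and $\tau\le Ce^{-t}$. Hence (6) is at most $\exp(-cN^{1+1/m})$.

*Case (ii).* Take
$$S:=\{\|\theta\|\le R\},\quad R:=c\Big(\frac{N^{1/m}}{\ln N}\Big)^{\frac1{2+\kappa}},\quad t:=R^\kappa,\quad L:=CR^{1+\kappa}\ln R.$$
Then $D\le C(RL)^m\le N/2$ and $\tau\le Ce^{-cR^\kappa}$. Hence (6) is at most $\exp(-cNR^\kappa)$.

*Case (iii) and Theorem 3.3.* Set $\vartheta:=0$ in case (iii), and note that $I(0)=1/(2m-1)$. Let $S:=\{(2+\|a\|)(2+|b|)\le R\}$, so that $\mathbb P[\Theta_1\notin S]\le CR^{-\nu}\ln R$. Split $S$ into $\mathcal O(\ln^2R)$ blocks on which
$$R_1/2<2+\|a\|\le R_1,\qquad R_2/2<2+|b|\le R_2,$$
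where $R_1,R_2$ are powers of two with $R_1R_2\le4R$. On each block, take
$$t:=(m+1+\nu)\ln R,\qquad L:=C\big(n+\max(R_1,R_2)\big)\ln^2R.$$
Then $\tau\le CR^{-\nu}\ln^2R$. Let $E$ be the sum of the spaces belonging to the blocks. We have
$$R_1^{m-1}\min(R_1,R_2)\le(R_1R_2)^{m_*},\qquad R_1^{m-1}\min(R_1,R_2)\max(R_1,R_2)^m\le(R_1R_2)^{2m-1}.$$
It follows that
$$D\le C(\ln R)^{2m+3}\big(R^{m_*}n^m+R^{2m-1}\big).$$
For $R:=N^{I(\vartheta)}(\ln N)^{-C_1}$ with $C_1$ large, this is at most $N/\ln N$. Consequently, (6) is bounded by
$$(n+1)^m2^N\big(CR^{-\nu}\ln^2R\big)^{N-N/\ln N}\le\exp\big(-\nu I(\vartheta)N\ln N+CN\ln\ln N\big).$$
This proves all upper bounds on $\delta_N$. ∎

## 6. PROOFS OF THE LOWER BOUNDS IN SECTION 3

We call $g_1,\dots,g_N\in X$ *$\lambda$-independent* if $\|\sum_ny_ng_n\|_X\ge\lambda\max_n|y_n|$ for all $y\in\mathbb R^N$.

**Lemma 6.1.** *Let $\mu\in\mathcal M(f,2\varepsilon)$. If $g_{\theta_1},\dots,g_{\theta_N}$ are $\lambda$-independent and $|G_\mu(\theta_n)|\le\varepsilon\lambda/(2N\|f\|_X)$ for all $n$, then their span has distance at least $\varepsilon$ from $f$.*

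*Proof.* Suppose that $F=\sum_ny_ng_{\theta_n}$ satisfies $\|f-F\|_X<\varepsilon$. Then $\|F\|_X\le2\|f\|_X$, so $\max_n|y_n|\le2\|f\|_X/\lambda$ and $|\mu(F)|\le\varepsilon$. Thus $\mu(f-F)\ge\varepsilon$, a contradiction. ∎

We obtain independence from the poles of $\sigma$. For the qualitative version of this idea, see [Fefferman, 1994].

**6.1. Proof of the Lower Bound in Theorem 3.2 (i).**

*Step 1: A hypersurface of zeros.* If $a\ne0$, then $g_\theta$ and $\partial_bg_\theta$ are linearly independent. Hence the open set on which $\mathfrak p\ge c$ contains a point $\theta_0=(a_0,b_0)$ with $a_0\ne0$ and $f\notin\mathbb Rg_{\theta_0}$. Choose $\mu$ of norm one with
$$\mu(g_{\theta_0})=0,\qquad\mu(f)>0,\qquad\mu(\partial_bg_{\theta_0})\ne0,$$
and let $\varepsilon\le\mu(f)/2$. The implicit function theorem gives a real-analytic function $b(a)$ near $a_0$ with $b(a_0)=b_0$ and $G_\mu(a,b(a))=0$.

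*Step 2: Independent neurons on the hypersurface.* For odd $j$, put $w_j(a):=a/(b(a)+\mathrm i\pi j)$. The Jacobian determinant of $w_1$ at $a_0$ is
$$(b_0+\mathrm i\pi)^{-m}\Big(1-\frac{a_0^\top\nabla b(a_0)}{b_0+\mathrm i\pi}\Big)\ne0.$$
So $w_1$ has a holomorphic inverse near the closed complex ball of some radius $2r_1$ around $w_1(a_0)$. We take $r_1$ so small that $a_0^\top a$ and $b(a)+\mathrm i\pi$ do not vanish on the preimage of this ball.

The numbers $a_0^\top w_j(a_0)$ for $j=\pm1$ are distinct and have equal modulus, and all others have smaller modulus. Hence there are three disjoint closed discs $\mathbb D_1,\mathbb D_{-1},\mathbb D_0$ such that, for real $a$ near $a_0$, we have $a_0^\top w_{\pm1}(a)\in\mathbb D_{\pm1}$ and $a_0^\top w_j(a)\in\mathbb D_0$ for $|j|\ge3$. Fix a cube $a_0+[0,r_2]^m$ on which this holds, on which $\|w_1(a)-w_1(a_0)\|\le r_1$, and over which the graph of $b$ stays in the open set of Step 1.

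Let $n:=\lceil N^{1/m}\rceil$. Choose distinct points $a_1,\dots,a_N$ in the grid $a_0+\frac{r_2}n\{0,\dots,n\}^m$, and set $\theta_l:=(a_l,b(a_l))$. We claim that the neurons $g_{\theta_l}$ are $e^{-Cn}$-independent.

Let $F=\sum_ly_lg_{\theta_l}$, where without loss of generality $y_1=1=\max_l|y_l|$. Let $\ell$ be the tensor product Lagrange polynomial of the grid with $\ell(a_1)=1$. It is bounded by $e^{Cn}$ on any fixed bounded subset of $\mathbb C^m$. Define $H$ on the ball of radius $2r_1$ by
$$H(w_1(a)):=\ell(a)\,(b(a)+\mathrm i\pi)^{3-\iota}\,(a_0^\top a)^{-2}.$$
Since $|H|\le e^{Cn}$, a Taylor polynomial $T$ of degree $\mathcal O(n)$ approximates $H$ within $e^{-n}$ on the ball of radius $r_1$. It satisfies $|T|\le e^{Cn}$ on any fixed bounded set.

By the Bernstein–Walsh theorem (see [Ransford, 1995, Theorem 6.3.1]), there are polynomials $p_d$ of degree at most $d$ with $|p_d-\mathbb 1_{\mathbb D_1}|\le Ce^{-cd}$ on the three discs. Set $P(w):=T(w)\,p_d(a_0^\top w)$, where $d$ is a sufficiently large multiple of $n$. Then, for all $a$ in the cube,
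$$|P(w_1(a))-H(w_1(a))|\le2e^{-n},\qquad|P(w_j(a))|\le e^{-n}\quad\text{for }j\ne1.$$

Write $(a_0^\top w)^2P(w)=\sum_{|\alpha|\ge2}c_\alpha w^\alpha$, and define
$$\Lambda(F):=-\sum_\alpha c_\alpha\frac{\partial_\alpha F(0)}{(|\alpha|-\iota)!}.$$
By (2),
$$\Lambda(g_{\theta_l})=(a_0^\top a_l)^2\sum_{j\text{ odd}}(b(a_l)+\mathrm i\pi j)^{\iota-3}P(w_j(a_l))=\ell(a_l)+\mathcal O(e^{-n}).$$
Therefore $|\Lambda(F)|\ge1/2$ for large $N$.

The polynomial $\sum_\alpha c_\alpha w^\alpha$ has degree $\mathcal O(n)$, and $\sum_\alpha|c_\alpha|\le e^{Cn}$. By Cauchy's estimates, $\sup|F|\ge e^{-Cn}$ on a small fixed complex ball around $0$. On the ball with twenty times this radius, $F$ is holomorphic and bounded by $CN$. Lemma 5.1 now shows that $|F|\ge e^{-Cn}$ on half of the small real ball. Since $X$ embeds into $L^1_{loc}(U)$, we obtain $\|F\|_X\ge e^{-Cn}$, as claimed.

*Step 3: Perturbation.* Consider the event that $\|\Theta_l-\theta_l\|\le e^{-C_1n}$ for all $l\le N$, where $C_1$ is large. Its probability is at least $e^{-CnN}$. The map $\theta\mapsto g_\theta$ is locally Lipschitz. On this event, the random neurons are thus independent with half the constant from Step 2, while $|G_\mu(\Theta_l)|\le Ce^{-C_1n}$. Lemma 6.1 gives $\delta_N(f,\varepsilon)\ge\exp(-CN^{1+1/m})$. ∎

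**6.2. Preliminary Results: Steep Neurons.** Fix a closed ball $B_0\subset U\cap\{u_1<0\}$. In Theorem 3.2, we rotate the coordinates so that $f$ is not a.e. constant on $B_0$. This preserves all hypotheses. For a large integer $R$, define
$$\omega(v):=\big(\sqrt{1-v^\top v},\,v\big),\qquad\theta_R(\zeta,v,\beta):=(1+\zeta)R\,\big(\omega(v),\beta\big),$$
where $(\zeta,v,\beta)\in[0,r]\times[0,r]^{m-1}\times[0,r]$. The constant $r\in(0,1/4)$ is fixed and sufficiently small. In particular, the closed ball of radius $3r$ around $0$ lies in $U$, the angles between the vectors $\omega(v)$ are at most one, and all these parameters $(a,b)$ satisfy
$$a^\top u-b\le-c_0R\quad\text{for }u\in B_0,\tag{7}$$
with some $c_0>0$.

**Lemma 6.2.** *Let $L\in\mathbb N$ and $h:=r/(RL)$. The neurons with parameters $\theta_R(0,v,\beta)$, $(v,\beta)\in h\mathbb Z^m\cap[0,r)^m$, are $e^{-CL\ln(RL)}$-independent.*

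*Proof.* Enumerate the grid as $(v_l,\beta_l)$ and put $\omega_l:=\omega(v_l)$. Let $F=\sum_ly_l\rho(R(\omega_l^\top\cdot-\beta_l))$ with $y_1=1=\max_l|y_l|$. We may assume that $\|F\|_X\le1$. Let $\chi$ be a fixed smooth radial probability density on $\omega_1^\perp$, supported in the ball of radius $r$, with one-dimensional marginal $\chi_1$. If $\gamma_l$ is the angle between $\omega_l$ and $\omega_1$, then
$$\Psi(z):=\int_{\omega_1^\perp}F(x+z\omega_1)\chi(x)\,dx=\sum_ly_l\Psi_l(z),$$
where
$$\Psi_l(z):=\int_{\mathbb R}\rho\big(R(z\cos\gamma_l+t\sin\gamma_l-\beta_l)\big)\chi_1(t)\,dt.$$
For $m=1$, we simply take $\Psi=F$ and $\gamma_l=0$. These functions are holomorphic for $|\operatorname{Im}z|<\pi/R$.

We first show that $\Psi_1$ dominates near its singularity. For a small constant $c_1>0$, put
$$z_1:=\beta_1+\mathrm i(\pi/R-c_1h),\qquad W_l:=R^{-\iota}\Psi_l^{(m+1+\iota)}(z_1).$$
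By (2), $|W_1|\ge\frac1{2R}(c_1h)^{-m-2}$. For $l\ne1$, let $d_l:=\max(\gamma_l,|\beta_l-\beta_1|)$, which is at least $\|(v_l,\beta_l)-(v_1,\beta_1)\|_\infty$.

If $d_l=\gamma_l$, we integrate by parts $m+1$ times in $t$. The argument of $\sigma$ stays at distance at least $c_1Rh$ from the poles, so $|W_l|\le Cd_l^{-m-1}(c_1Rh)^{-1}$. Otherwise, the real part of this argument has modulus at least $Rd_l/2$. Since $|\sigma^{(m+1)}(w)|\le C|\operatorname{Re}w|^{-m-2}$, we then get $|W_l|\le CR^{-1}d_l^{-m-2}$. In both cases, $|W_l|\le C(c_1h/d_l)^{m+1}|W_1|$ with $C$ independent of $c_1$. Therefore
$$\sum_{l\ne1}|W_l|\le Cc_1^{m+1}|W_1|\sum_{j\in\mathbb Z^m\setminus\{0\}}\|j\|_\infty^{-m-1}\le\tfrac12|W_1|$$
for small $c_1$. In particular, $|\Psi^{(m+1+\iota)}(z_1)|\ge1$. By Cauchy's estimate, there is a point $z_2$ with $|z_2-z_1|=c_1h/4$ and $|\Psi(z_2)|\ge h^C$.

Next, we transfer this bound to the real axis. Let $Y:=\pi/R-c_1h/2$. On the rectangle $|\operatorname{Re}z-\beta_1|\le Y$, $0\le\operatorname{Im}z\le Y$, we have $|\Psi|\le h^{-C}$. On its base, we also have $|\Psi'|\le h^{-C}$ and $\int|\Psi|\le C\|F\|_X$. Hence, on the base,
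$$|\Psi|^2\le\frac1{2Y}\int|\Psi|^2+2\int|\Psi\Psi'|\le h^{-C}\|F\|_X.$$
The harmonic function
$$\varphi(x+\mathrm iy):=\cos\Big(\frac{\pi(x-\beta_1)}{2Y}\Big)\frac{\sinh(\pi(Y-y)/(2Y))}{\sinh(\pi/2)}$$
takes values in $[0,1]$ on the base and vanishes on the other three sides. The maximum principle gives
$$\ln|\Psi(z_2)|\le C\ln(1/h)+\tfrac12\varphi(z_2)\ln\|F\|_X.$$
Since $\varphi(z_2)\ge cRh\ge c/L$, we conclude that $\ln\|F\|_X\ge-CL\ln(RL)$. ∎

We now pass from the grid to random parameters. As in [Rudelson and Vershynin, 2008], independence is measured by the distance of each vector from the span of the others.

**Proposition 6.3.** *Let $R'\in\{1,R\}$, $\zeta_0\in(0,r]$, and*
$$Z:=\theta_R\big([0,\zeta_0]\times[0,r)^{m-1}\times[0,rR'/R)\big).$$
*If $L\in\mathbb N$ satisfies $16N\le R^{m-1}R'L^m$, then with probability at least*
$$\Big(c\,\zeta_0R^mR'\inf_Z\mathfrak p\Big)^N$$
*all of $\Theta_1,\dots,\Theta_N$ lie in $Z$ and their neurons are $e^{-CL\ln(RL)}$-independent. The constants do not depend on $R,R',L,\zeta_0$.*

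*Proof.* Let $\mathbb P_Z$ be the image under $\theta_R$ of the uniform distribution on the box defining $Z$. We first show that every subspace $V\subseteq X$ with $\dim V<2N$ satisfies
$$\mathbb P_Z[\operatorname{dist}(g_\theta,V)\ge\lambda]\ge\tfrac34,\qquad\text{where }\lambda:=e^{-CL\ln(RL)}.\tag{8}$$

Divide the $(v,\beta)$-box into $R^{m-1}R'$ half-open cubes of side $r/R$. Each contains $L^m$ grid points of Lemma 6.2. There are at most $(RL)^m$ grid neurons $g_l$, so they satisfy $\|\sum_ly_lg_l\|_X\ge\lambda_1\sum_l|y_l|$ with $\lambda_1=e^{-CL\ln(RL)}$. Fewer than $2N$ of them have distance below $\lambda_1$ from $V$. Indeed, otherwise a linear relation among their approximants in $V$ would contradict this inequality. Hence at least $7/8$ of the cubes contain a grid point $(v^*,\beta^*)$ whose neuron has distance at least $\lambda_1$ from $V$.

For such a cube, choose $\mu$ of norm one that vanishes on $V$ and satisfies $G_\mu(\theta_R(0,v^*,\beta^*))\ge\lambda_1$. Introduce coordinates $z=(z_0,z')\in\mathbb C\times\mathbb C^m$ by
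$$(\zeta,v,\beta)=(0,v^*,\beta^*)+\sqrt{m+1}\,\big(\zeta_0z_0,\tfrac rRz'\big).$$
For $\|z\|<20$ and $u\in K$, the argument $a^\top u-b$ differs from its real value $t$ at $z=0$ by at most $Cr(1+|t|)$, with $C$ depending only on $m$ and $r_K$. For small $r$, this is at most $(2+|t|)/8$. By (3), $G_\mu$ is holomorphic in $z$ and bounded by $CR^{k+1}$. The product of $[0,\zeta_0]$ with our cube corresponds to a cube of fixed size in the real unit ball. Lemma 5.1 therefore gives $|G_\mu|\ge\lambda$ on at least $7/8$ of it. As $\operatorname{dist}(g_\theta,V)\ge|G_\mu(\theta)|$ and $(7/8)^2>3/4$, this proves (8).

Draw $2N$ independent parameters from $\mathbb P_Z$. Call an index *good* if its neuron has distance at least $\lambda$ from the span of the other $2N-1$ neurons. By (8) and Markov's inequality, at least $N$ indices are good with probability at least $1/2$. Any $N$ good neurons are $\lambda$-independent. By symmetry, the first $N$ neurons are thus $\lambda$-independent with probability at least $\frac12\binom{2N}N^{-1}\ge8^{-N}$.

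Finally, $\theta_R$ is injective and the modulus of its Jacobian determinant is at least $R^{m+1}$. Hence the law of $\Theta_1$ dominates $(r^m\zeta_0R^mR'\inf_Z\mathfrak p)\,\mathbb P_Z$. Taking the $N$-fold product finishes the proof. ∎

For Student's $t$ initialization, $\inf_Z\mathfrak p\ge cR^{-m-\nu}(R')^{-1-\nu}$. With $\zeta_0=r$, the probability in Proposition 6.3 is then at least
$$\big(c\,(RR')^{-\nu}\big)^N.\tag{9}$$

We also need the bump functions of [Ingham, 1934]. Every closed ball $B$ supports a smooth probability density $\psi$ such that
$$\Big|\int\psi(u)e^{(w+\mathrm i\xi)^\top u}du\Big|\le C\exp\Big(-\frac{c\|\xi\|}{\ln^2(e+\|\xi\|)}\Big)\max_{u\in B}e^{w^\top u},\qquad w,\xi\in\mathbb R^m.\tag{10}$$
To see this, take the density of $u_0+\sum_{j\ge1}r_jY_j$. Here $u_0$ is the center of $B$, the $Y_j$ are i.i.d. uniform on $[-1,1]^m$, and $r_j:=c/(j\ln^2(j+1))$. Then apply $|\sinh(z)/z|\le e^{|\operatorname{Re}z|}\min(1,1/|z|)$ to each factor of the Laplace transform, and count the indices $j$ with $r_j\|\xi\|_\infty\ge e$.

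**6.3. Proof of the Lower Bounds in Theorem 3.2 (ii) and (iii).** Since $f$ is not a.e. constant on $B_0$, some smooth function $\phi$ supported in the interior of $B_0$ satisfies $\int\phi=0$ and $\int f\phi>0$. After convolution with a density as in (10) of sufficiently small support, we may also assume that
$$|\hat\phi(\xi)|\le C\exp\big(-c\|\xi\|/\ln^2(e+\|\xi\|)\big).\tag{11}$$

*Case (iii).* For small $c$ and $\varepsilon$, the functional $\mu(F):=c\int F\phi$ belongs to $\mathcal M(f,2\varepsilon)$. By (4), (7), and $\int\phi=0$, we have $|G_\mu|\le Ce^{-c_0R}$ on $Z$. Apply Proposition 6.3 with
$$\zeta_0:=r,\qquad R':=1,\qquad R:=\big\lceil N^{\frac1{2m-1}}\ln^3N\big\rceil,\qquad L:=\lceil R/\ln^2R\rceil.$$
Its hypothesis holds for large $N$, and the independence constant is at least $e^{-CR/\ln R}$. Thus Lemma 6.1 applies, and (9) gives $\delta_N(f,\varepsilon)\ge(cR^{-\nu})^N$. This is the required bound.

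*Case (ii).* Here we make $G_\mu$ much smaller near the sphere $\|a\|=R$, by giving the first terms of (4) a zero of high order there. Put $M:=\lceil R/\ln^3R\rceil$ and $J:=\lceil R^\kappa\rceil$. With $\Delta$ denoting the Laplacian, define
$$P_R(x):=\prod_{l=1}^J\Big(1-\frac{x}{l^2R^2}\Big)^M,\qquad\phi_R:=P_R(\Delta)\phi.$$
Products of this type appear in the inversion theory of [Hirschman and Widder, 1955]. The function $\phi_R$ is supported in $B_0$ and has mean zero.

We claim that $\phi_R\to\phi$ uniformly. We have $\hat\phi_R(\xi)=P_R(-\|\xi\|^2)\hat\phi(\xi)$. Since $\prod_{l\ge1}(1+x^2/l^2)\le e^{\pi x}$ for $x\ge0$,
$$0\le\ln P_R(-\|\xi\|^2)\le\min\big(\pi M\|\xi\|/R,\ 2MJ\ln(1+\|\xi\|)\big)\le\frac{C\|\xi\|}{\ln^3(e+\|\xi\|)}.$$
For the last inequality, use the first term if $\|\xi\|\le R^{2+\kappa}$ and the second term otherwise. The first term also shows that $P_R(-\|\xi\|^2)\to1$ pointwise. By (11) and dominated convergence, $\hat\phi_R\to\hat\phi$ in $L^1$, which proves the claim. Hence $\mu_R(F):=c\int F\phi_R$ belongs to $\mathcal M(f,2\varepsilon)$ for small fixed $c,\varepsilon$ and all large $R$.

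Take $\zeta_0:=e^{-R^\kappa}$ and $R':=R$. Let $(a,b)\in Z$ and $1\le j\le J$. Separating the factor $l=j$ gives
$$|P_R(j^2\|a\|^2)|\le(3\zeta_0)^M\prod_{l\ge1}(1+4j^2/l^2)^M\le(3\zeta_0)^Me^{2\pi jM}.$$
Moreover, $\int\phi_Re^{ja^\top u}du=P_R(j^2\|a\|^2)\int\phi\,e^{ja^\top u}du$. Together with (4) and (7), this yields on $Z$
$$|G_{\mu_R}|\le C(3\zeta_0)^M\sum_{j=1}^Je^{(2\pi M-c_0R)j}+C\sum_{j>J}e^{-c_0Rj}\le\exp\big(-cR^{1+\kappa}/\ln^3R\big).$$
Now apply Proposition 6.3 with
$$R:=\big\lceil N^{\frac1{(2+\kappa)m}}\ln^5N\big\rceil,\qquad L:=\lceil R^{1+\kappa}/\ln^5R\rceil.$$
Then $16N\le(RL)^m$ for large $N$, and the independence constant is at least $\exp(-CR^{1+\kappa}/\ln^4R)$. Thus Lemma 6.1 applies. As $\inf_Z\mathfrak p\ge e^{-CR^\kappa}$, we obtain $\delta_N(f,\varepsilon)\ge\exp(-CNR^\kappa)$. Together with Sections 5.3 and 6.1, this proves Theorem 3.2. ∎

**6.4. Proof of the Lower Bound in Theorem 3.3.** For small $c$, the function
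$$f_*(u):=c\sum_{j\ge1}j^{-2}2^{-js}\sin\Big(2^ju_1-\frac{(k+1)\pi}2\Big)$$
belongs to $\mathcal K$. Let $\psi$ be as in (10) with $B=B_0$, and let $n$ be the largest power of two with $n\le N^\vartheta/\ln^3N$. Define
$$\mu(F):=-\frac cn\int\partial_1^kF(u)\,\partial_1\big(\psi(u)\sin(nu_1)\big)\,du.$$
For small $c$ independent of $n$, this functional has norm at most one on $W^{k,p}(U)$. For $F\in C^{k+1}(U)$, it equals $\frac cn\int\partial_1^{k+1}F(u)\,\psi(u)\sin(nu_1)\,du$.

By (10), the integral $\int\psi(u)\sin(nu_1)\sin(2^ju_1)\,du$ equals $\frac12+o(1)$ if $2^j=n$. It is $\mathcal O(e^{-cn/\ln^2n})$ uniformly in all other $j$. Therefore
$$\mu(f_*)\ge c\,n^{k-s}/\ln^2n\ge2\varepsilon_N$$
for large $N$. Furthermore, (4), (7), and (10) give on $Z$
$$|G_\mu|\le Ce^{-cn/\ln^2n}\sum_{j\ge1}(jR)^{k+1}e^{-c_0Rj}\le\exp\big(-c(R+n)/\ln^2N\big).\tag{12}$$

Take $\zeta_0:=r$ and $L:=\lceil(R+n)/\ln^4N\rceil$. With a large constant $C_1$, choose
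$$R'=R:=\lceil N^{1-\vartheta}(\ln N)^{C_1}\rceil\qquad\text{if }m=1\text{ and }\vartheta>\tfrac12,$$
and otherwise
$$R':=1,\qquad R:=\lceil N^{I(\vartheta)}(\ln N)^{C_1}\rceil.$$
In both cases, the definition of $I(\vartheta)$ gives $16N\le R^{m-1}R'L^m$ and $RR'\le N^{I(\vartheta)}(\ln N)^C$ for large $N$. The independence constant in Proposition 6.3 is at least $\exp(-C(R+n)/\ln^3N)$. By (12), Lemma 6.1 applies with $\varepsilon=\varepsilon_N$. Hence (9) yields
$$\delta_N(\mathcal K,\varepsilon_N)\ge\delta_N(f_*,\varepsilon_N)\ge\big(c(RR')^{-\nu}\big)^N\ge\exp\big(-\nu I(\vartheta)N\ln N-CN\ln\ln N\big).$$
Together with Section 5.3, this proves Theorem 3.3. ∎

## REFERENCES

[Bach, 2017] Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *Journal of Machine Learning Research*, 18(21):1–38.

[Calafiore and Campi, 2006] Calafiore, G. C. and Campi, M. C. (2006). The scenario approach to robust control design. *IEEE Transactions on Automatic Control*, 51(5):742–753.

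[Darges, 2026] Darges, J. E. (2026). On high probability of universal approximation in random basis expansions with non-continuous weight sampling. *arXiv e-prints 2607.16551*.

[Fefferman, 1994] Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10(3):507–555.

[Floyd and Warmuth, 1995] Floyd, S. and Warmuth, M. (1995). Sample compression, learnability, and the Vapnik-Chervonenkis dimension. *Machine Learning*, 21(3):269–304.

[Fu and Wang, 2026] Fu, Z. and Wang, Y. (2026). Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. *arXiv e-prints 2608.19797*.

[Hirschman and Widder, 1955] Hirschman, I. I. and Widder, D. V. (1955). *The Convolution Transform*. Princeton University Press.

[Huang et al., 2006] Huang, G.-B., Zhu, Q.-Y., and Siew, C.-K. (2006). Extreme learning machine: Theory and applications. *Neurocomputing*, 70:489–501.

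[Ingham, 1934] Ingham, A. E. (1934). A note on Fourier transforms. *Journal of the London Mathematical Society*, 9:29–32.

[Leshno et al., 1993] Leshno, M., Lin, V. Ya., Pinkus, A., and Schocken, S. (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks*, 6(6):861–867.

[Levin, 1996] Levin, B. Ya. (1996). *Lectures on Entire Functions*. American Mathematical Society.

[Ming and Yu, 2026] Ming, P. and Yu, H. (2026). Spectral convergence of random feature method in multiple dimensions. *arXiv e-prints 2609.03401*.

[Nazarov et al., 2003] Nazarov, F., Sodin, M., and Volberg, A. (2003). Local dimension-free estimates for volumes of sublevel sets of analytic functions. *Israel Journal of Mathematics*, 133:269–283.

[Neufeld and Schmocker, 2023] Neufeld, A. and Schmocker, P. (2023). Universal approximation property of random neural networks. *arXiv e-prints 2312.08410*. Theorem numbers refer to the version dated December 21, 2023.

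[Rahimi and Recht, 2008] Rahimi, A. and Recht, B. (2008). Uniform approximation of functions with random bases. In *46th Annual Allerton Conference on Communication, Control, and Computing*, pages 555–561.

[Ransford, 1995] Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

[Rudelson and Vershynin, 2008] Rudelson, M. and Vershynin, R. (2008). The Littlewood-Offord problem and invertibility of random matrices. *Advances in Mathematics*, 218(2):600–633.
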